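\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Delays at signalised intersections with overlapping groups:\\ three heavy-traffic exponents for exhaustive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an intersection at which groups of flows receive green in a fixed cyclic order, and where a flow may belong to several consecutive groups. Arrivals are Poisson, headways have finite fourth moments, switch-over times are positive constants, and every flow conflicts with some other flow. A control is exhaustive if no flow loses its green before it is empty. As the relative spare capacity $\eps$ tends to zero, we prove that the least mean delay over all exhaustive controls has exact order $\eps^{-1}$, $\eps^{-3/2}$ or $\eps^{-2}$. The exponent can be read off from a finite graph. In the last two cases, every exhaustive control is worse than a fixed cycle by an unbounded factor. If each set of non-conflicting flows lies in a group, the exponent is $1$ for almost all loads precisely when the conflict graph is perfect; otherwise it is $2$ on an open set of loads.
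\end{abstract}

\section{Introduction}

A vehicle-actuated signal has to decide when to end a green period, and the classical advice is to wait until the queue has gone. When one flow is served at a time there are strong reasons for this advice. At a real intersection, however, several flows move together and their green periods overlap: one flow stops, a second continues, and a third starts. The present paper asks whether exhaustive service remains a good principle at such an intersection when it approaches saturation.

The analysis of actuated signals for two crossing flows goes back to Darroch, Newell and Morris \cite{darroch} and Newell \cite{newell}. With one flow served at a time, the intersection is a polling system. There, exhaustive service minimises the unfinished work within a broad class of disciplines \cite{levy}, and delays in Heavy Traffic (HT) are inversely proportional to the spare capacity \cite{coffman,olsen}. Much less is known about simultaneous service. Newell and Osuna \cite{newellosuna} found, by approximate methods, that waiting for the later of two nearly equal opposing flows is inefficient near saturation. Their observation is the closest precursor of our lower bounds; related simulations are reported in \cite{timmerman}. Ghaderi, Borst and Whiting \cite{ghaderi} showed that nearly exhaustive random-access rules can destabilise a wireless network. All three papers study particular rules.

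Our starting point is the work of Boon, Adan, Winands and Down \cite{boon}. They divide the flows into \emph{disjoint} groups, each with a unique busiest flow, called dominant. They obtain the stability condition and, relying on an averaging conjecture, show that the dominant flows behave in HT like an ordinary polling system. They pose the extension to flows in several groups as an open problem, and point out that it is then unclear even which flows are dominant.

The goal of this paper is to identify the dominant flows, and the exact order of the best achievable delay, when a flow may belong to several consecutive groups. We assume Poisson arrivals, finite fourth moments of the headways, constant positive switch-over times, and that every flow conflicts with another. We allow \emph{every} control that respects the order of the groups and never cuts off a queue. It may know all parameters and may hold a green as long as it likes. The dominant flows turn out to form circuits in a graph that is wrapped around the signal cycle. With $\eps$ the relative spare capacity, Theorem \ref{main} states that the least mean delay has order
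\begin{itemize}
\item $\eps^{-1}$, if there is one such circuit and it goes around the cycle once;
\item $\eps^{-3/2}$, if there are several, each going around once, and they are disjoint;
\item $\eps^{-2}$, in all other cases.
\end{itemize}
A fixed cycle always achieves $O(\eps^{-1})$. In the last two cases, therefore, exhaustive service is itself the cause of the delay, and no tuning can restore the scaling of \cite{boon}. This does not require a coincidence among the loads. If every set of non-conflicting flows lies in a group, it happens on an open set of loads exactly when the conflict graph is not perfect (Corollary \ref{perfect}). We also show that, for a family of symmetric plans, switching as early as possible loses a fixed fraction of the capacity (Theorem \ref{plain}). We determine orders of growth, and do not obtain limiting constants or distributions.

The exponents have a simple informal explanation. A cycle of length $c$ contains spare time of order $\eps c$. In the first case this only has to pay for the switch-overs, so $\eps c\approx1$. A circuit that goes around twice resembles two servers following each other, and their spacing is unstable, as in bus bunching \cite{newellpotts}. Fluctuations of size $\sqrt c$ then have to be cancelled in every cycle, so $\eps c\approx\sqrt c$. Disjoint circuits are separate polling systems, which drift apart by $k^{3/2}\sqrt c$ in $k$ cycles. They need a correction of size $c^{2/3}$ once every $c^{1/3}$ cycles, so $\eps c\approx c^{1/3}$. The proofs do not use an averaging conjecture.

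The paper is organised as follows. Section \ref{model} describes the model, and Section \ref{fluid} analyses its fluid version. Sections \ref{lower} and \ref{upper} contain the HT lower bounds and the matching controls. Examples follow in Section \ref{examples}, and we close with some open questions. The stability proofs are in the appendix.

\section{Model description and notation}\label{model}

There are $N$ flows and $M$ groups. Flow $i$ belongs to $\ell_i\geq1$ cyclically consecutive groups. Two flows \emph{conflict} if no group contains both, and we assume that every flow conflicts with at least one other. In particular $\ell_i<M$, and no group contains all flows.

Vehicles arrive in flow $i$ as a Poisson process of rate $\lambda_i>0$. Their departure headways are distributed as $B_i>0$, with $\E[B_i^4]<\infty$. All these inputs are independent. The load of flow $i$ is $\rho_i=\lambda_i\E[B_i]$. Let $A_i(t)$ be the work, i.e., the sum of the headways, arriving in flow $i$ during $(0,t]$, and let $Z_i(t)=A_i(t)-\rho_it$.

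\emph{Phase} $m$ is the interval $(T_{m-1},T_m]$ and belongs to group $m$ modulo $M$. It begins with a constant switch-over time $R_{m-1}>0$, where $R_{m+M}=R_m$ and $R=R_1+\dots+R_M$. Flows that were also in the previous group continue to be served during the switch-over. The other flows of the group start after it. Each flow is served at rate one. As in \cite{boon}, a flow that is empty while being served stays empty until it loses its green, and its vehicles pass without delay. The system starts empty, and $T_m=0$ for $m\leq0$. \emph{Cycle} $n$ consists of the indices $(n-1)M<m\leq nM$ and has length $C_n=T_{nM}-T_{(n-1)M}$.

A \emph{control} is a sequence of stopping times $T_m\geq T_{m-1}+R_{m-1}$ with finite means. The filtration $(\F_t)$ is generated by the processes $A_i$ and, possibly, independent randomisation. A control is \emph{exhaustive} if every flow that loses its green at $T_m$ is empty at that time. The \emph{plain rule} ends each phase at the first moment permitted by these requirements. Waiting until the whole group is empty is another exhaustive control. For disjoint groups, both are the rule of \cite{boon}.

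Let $Q(t)$ be the number of vehicles present. Following Little's law, we define the mean delay and its least value by
\[
W=\limsup_{n\to\infty}\frac{\E\int_0^{T_{nM}}Q(t)\dd t}{(\lambda_1+\dots+\lambda_N)\,\E[T_{nM}]},\qquad W^*=\inf_{\text{exhaustive controls}}W.
\]

We now introduce a directed graph whose nodes are the integers modulo $M$. Node $m$ stands for the end of phase $m$. There is a \emph{phase arc} $(m-1,m)$ of length $1$ and load $0$ for each $m$. If flow $i$ belongs to groups $a+1,\dots,b$, there is a \emph{flow arc} $(a,b)$ of length $\ell_i$ and load $\rho_i$. Parallel arcs are distinct, and $\rho_e$ is the load of arc $e$. We also use the periodic copies of the arcs, with $a<b$ integers.

A \emph{circuit} $\Gamma$ is a directed cycle without repeated nodes. Its length is $w(\Gamma)M$ for an integer $w(\Gamma)$, its \emph{winding number}. Every phase is covered by exactly $w(\Gamma)$ of its arcs. The degree of saturation is
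\[
\Lambda=\max_\Gamma\frac1{w(\Gamma)}\sum_{e\in\Gamma}\rho_e .
\]
Representing greens as arcs on a circle is classical \cite{stoffers}, as are circuit ratios in graph colouring \cite{minty}. Circuits attaining the maximum, and their arcs, are called \emph{critical}. Their flows are the \emph{dominant flows}. A critical circuit with winding number one is called a \emph{ring}. Define
\begin{equation}\label{gamma}
\gamma=\begin{cases}
1&\text{if there is exactly one critical circuit and it is a ring},\\
3/2&\text{if there are several critical circuits, all rings, and no two share a node},\\
2&\text{otherwise.}
\end{cases}
\end{equation}

We write $\eps=1-\Lambda$, $\lambda_i=(1-\eps)\hat\lambda_i$ and $\rho_i=(1-\eps)\hat\rho_i$. In HT we let $\eps\downarrow0$ with everything else fixed, which leaves $\gamma$ unchanged. Two conflicting flows lie on a circuit of winding number one, so $\hat\rho_i<1$ for all $i$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on the control or on $\eps\in(0,1/2]$.

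\begin{theorem}\label{stability}
An exhaustive control with $W<\infty$ exists if and only if $\Lambda<1$. For $0<\eps\leq1/2$ we have $W^*\leq K\eps^{-2}$. There is also a fixed-cycle control, with interrupted headways resumed in the next green, for which $W\leq K\eps^{-1}$.
\end{theorem}
\begin{proof}
See Appendix \ref{stabilityproof}.
\end{proof}

We end this section with two elementary estimates. The first allows us to work with the length-biased mean cycle time
\[
J=\limsup_{n\to\infty}\ \sum_{k\leq n}\E[C_k^2]\Big/\sum_{k\leq n}\E[C_k].
\]

\begin{lemma}\label{WJ}
Every exhaustive control satisfies $\kappa J-K\leq W\leq KJ$. If $J<\infty$, then $\E[T_{nM}]=O(n)$ and $\E[C_n]=O(\sqrt n)$.
\end{lemma}
\begin{proof}
Vehicles present in cycle $n$ arrived in cycle $n-1$ or $n$. By Wald's identities and $C_n\geq R$, their number has second moment at most $K\E[C_{n-1}^2+C_n^2]$. Cauchy--Schwarz gives the upper bound.

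For a phase of length $G$, choose a flow $i$ outside its group. Let $N_i(t)$ count its arrivals from the start of the phase. The integral of $Q$ over the phase is at least
\[
\lambda_iG^2/4-\int_0^\infty(\lambda_it/2-N_i(t))^+\dd t.
\]
The last integral has bounded mean, which gives the lower bound. Finally, $J<\infty$ and Cauchy--Schwarz imply $\sum_{k\leq n}\E[C_k^2]=O(n)$.
\end{proof}

\begin{lemma}\label{crude}
Let $\Lambda<1$. For each $m$ there is a random variable $\Xi\geq0$, independent of $\F_{T_m}$ and with $\E[\Xi^2]\leq K$, with the following property. Suppose that the work at $T_m$ is at most $h\geq1$, and that each of the next $j\leq M$ phases ends at most $h$ after the first permitted moment. Then their total length, and the work at their end, are at most $K(h+\Xi)$.
\end{lemma}
\begin{proof}
Fix $\bar\rho\in(\max_i\hat\rho_i,1)$ and take $\Xi=\sum_i\sup_{t\geq0}\big(A_i(T_m+t)-A_i(T_m)-\bar\rho t\big)$. Each term is distributed as a stationary $M/G/1$ workload, with load bounded away from one, so it has bounded second moment. Measure time from $T_m$. A flow that is served from time $t_0$ onwards is empty by time $(t_0+h+\Xi)/(1-\bar\rho)$. Apply this to the $j$ phases in turn.
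\end{proof}

\section{The fluid model}\label{fluid}

At saturation there is a timetable of period one in which only the critical arcs have no time to spare.

\begin{lemma}\label{timetable}
There are numbers $\theta_m$, with $\theta_0=0$ and $\theta_{m+M}=\theta_m+1$, such that $\theta_b-\theta_a\geq\hat\rho_e$ for every arc $e=(a,b)$. Equality holds exactly for the critical arcs.
\end{lemma}
\begin{proof}
Give $e$ the cost $(b-a)/M-\hat\rho_e$. Critical circuits have cost zero and all other circuits have positive cost. Lower the cost of each non-critical arc so slightly that no circuit becomes negative. Let $\varphi_m$ be the least cost of a path from $0$ to $m$ modulo $M$, and put $\theta_m=m/M-\varphi_m$. The inequalities follow, and they are strict on non-critical arcs. Summing them along a critical circuit gives equality on its arcs.
\end{proof}

It follows that $\Lambda$ is the usual capacity measure:
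\begin{equation}\label{LP}
\Lambda=\min\Big\{\sum_gx_g:\ x_g\geq0,\ \sum_{g\ni i}x_g\geq\rho_i\text{ for all }i\Big\}.
\end{equation}
Indeed, $x_g=\Lambda(\theta_g-\theta_{g-1})$ is feasible, and summing the constraints along a critical circuit shows that it is optimal.

For an arc $e=(a,b)$ put
\[
\Delta_e=T_b-T_a-\hat\rho_e(T_b-T_{b-M}).
\]
In a saturated fluid model that wastes no green, $\Delta_e=0$ on all critical arcs. We write $\Delta_e(n)$ for the copy of $e$ that ends in cycle $n$, and use the same convention for other quantities attached to arcs. Given a subgraph, let $\bm t(n)$ be the vector of the times $T_{(n-1)M+g}$, where $g\in\{1,\dots,M\}$ runs over its nodes. Let $\bm\theta$ be the corresponding vector of the $\theta_g$, and let $\bm\Delta(n)$ collect the $\Delta_e(n)$ of its arcs. Then
\begin{equation}\label{linear}
\bm\Delta(n)=\mathsf L_0\bm t(n)+\mathsf L_1\bm t(n-1),
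\end{equation}
with matrices that do not depend on $\eps$. For a circuit, we index each arc by its end node. The characteristic equation is then the one familiar from bulk-service queues \cite{bailey}.

\begin{lemma}\label{zeros}
For a critical circuit $\Gamma$ with winding number $w$,
\[
\det(\mathsf L_0+u\mathsf L_1)=P(u)-u^w,\qquad P(u)=\prod_{e\in\Gamma}(1-\hat\rho_e+\hat\rho_eu).
\]
This polynomial has a double zero at $1$, no other zero on the unit circle, and exactly $w-1$ zeros in $0<|u|<1$.
\end{lemma}
\begin{proof}
The diagonal entries are $1-\hat\rho_e+\hat\rho_eu$. The other non-zero entries follow one cyclic permutation. They equal $-u$ for the $w$ arcs that start in the previous cycle, and $-1$ for the others. This gives the determinant.

The function $P$ is a probability generating function with mean $w$ and some variance $\sigma^2>0$. Thus $P(u)u^{-w}=1+\frac12\sigma^2(u-1)^2+O((u-1)^3)$. Also $P(0)>0$, and $|P(u)|<1$ on the unit circle except at $1$. By Rouch\'e's theorem, $rP(u)-u^w$ has $w$ zeros in the open disc for $0<r<1$. As $r\uparrow1$, exactly two of its zeros tend to $1$. By the expansion they are real and lie on opposite sides of $1$. Hence $w-1$ zeros remain inside.
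\end{proof}

The next lemma describes a ring by a position $Y_n$, a cycle length $v_n$, and a remainder that dies out. The constant $\delta$ is the one that appears in \cite{boon}.

\begin{lemma}\label{ring}
For a ring $\Gamma$, let $\delta=\frac12\sum_{e\in\Gamma}\hat\rho_e(1-\hat\rho_e)\in(0,\frac12)$. There is a linear decomposition $\bm t(n)=Y_n\bm1+v_n\bm\theta+\bm f_n$ such that
\[
Y_n=Y_{n-1}+v_{n-1}+\sum_{e\in\Gamma}\alpha_e\Delta_e(n),\qquad
v_n=v_{n-1}+\frac1\delta\sum_{e\in\Gamma}\Delta_e(n),\qquad
\bm f_n=\mathsf S\bm f_{n-1}+\mathsf S'\bm\Delta(n).
\]
The coefficients do not depend on $\eps$, and $\bm f_n$ lies in an invariant subspace on which $\mathsf S$ has spectral radius less than one. Moreover, $|Y_n-T_{nM}|\leq KC_n$.
\end{lemma}
\begin{proof}
Let $\mathsf S=-\mathsf L_0^{-1}\mathsf L_1$. Its non-zero eigenvalues are the reciprocals of the zeros of $P(u)-u$. So $1$ is a double eigenvalue and all others lie in the open disc. Since $\mathsf S\bm1=\bm1$ and $\mathsf S\bm\theta=\bm\theta+\bm1$, these two vectors span the generalised eigenspace of $1$. Projecting \eqref{linear} gives recursions of the stated form, except that we must identify the coefficients in the one for $v_n$.

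Let $\Phi(\bm t)$ be the last coordinate of $\bm t$ minus $\sum_{e=(a,b)\in\Gamma}\hat\rho_et_b$. Then $\Phi(\bm t(n))-\Phi(\bm t(n-1))=\sum_e\Delta_e(n)$ identically. Hence $\Phi\mathsf S=\Phi$, and so $\Phi(\bm f_n)=0$. Directly, $\Phi(\bm1)=0$ and $\Phi(\bm\theta)=\delta$. Thus $v_n=\Phi(\bm t(n))/\delta$. Finally, $Y_n-T_{nM}$ is a linear function of $\bm t(n)-T_{nM}\bm1$, whose entries are at most $C_n$ in modulus.
\end{proof}

When $\gamma=2$, a certain combination of \emph{future} values of $\Delta$ is fixed by the past.

\begin{lemma}\label{mode}
If $\gamma=2$, there are a subgraph of critical arcs, a complex number $u$ with $0<|u|<1$, and a row vector $\bm\phi$ that is non-zero on some flow arc, all independent of $\eps$, such that
\begin{equation}\label{future}
\sum_{m\geq1}u^{m-1}\bm\phi\,\bm\Delta(n+m)=\bm\phi\,\mathsf L_1\bm t(n)
\end{equation}
for every exhaustive control with $J<\infty$.
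\end{lemma}
\begin{proof}
We look for $\bm\phi\neq0$ with $\bm\phi(\mathsf L_0+u\mathsf L_1)=0$. If some critical circuit has $w\geq2$, Lemma \ref{zeros} provides $u$ and $\bm\phi$. Otherwise two different rings share a node. Their union has more arcs than nodes, so we may take $u=1/2$.

Not all phase arcs are critical, because $\theta$ is not constant. The critical ones therefore form disjoint paths, and their rows are linearly independent. So $\bm\phi$ is non-zero on a flow arc. Substituting \eqref{linear} makes \eqref{future} telescope, and the series converges in $L^1$ by Lemma \ref{WJ}.
\end{proof}

\paragraph{Original model.} Consider an exhaustive control and a copy $e=(a,b)$, $b\geq1$, of the arc of flow $i$. Let $\tau_e\leq T_b$ be the first moment from $T_a+R_a$ onwards at which the flow is empty, with $\tau_e=0$ if $a<0$. Put $\xi_e=Z_i(\tau_e)-Z_i(T_{b-M})$. For $a\geq0$ we have $\tau_e-T_a-R_a=A_i(\tau_e)-A_i(T_{b-M})$, which can be written as
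\begin{equation}\label{balance}
T_b-T_a-\rho_e(T_b-T_{b-M})=I_e+\xi_e,\qquad I_e=R_a+(1-\rho_e)(T_b-\tau_e).
\end{equation}
We call $I_e$ the \emph{lost time}. The first equality also holds for $a<0$, with $I_e=(1-\rho_e)T_b$, and for phase arcs, with $\xi_e=0$ and $I_e=T_b-T_a$. So in all cases
\begin{equation}\label{Delta}
\Delta_e=\xi_e+I_e-\eps\hat\rho_e(T_b-T_{b-M}).
\end{equation}
Wald's identities give $\E[\xi_e]=0$ and $\E[\xi_e^2]\leq K\E[T_b-T_{b-M}]$.

Now sum \eqref{balance} over a critical circuit $\Gamma$ with winding number $w$, and over cycles $1,\dots,n$. The terms $T_b-T_a$ add up to at most $wT_{nM}$. The terms $\rho_e(T_b-T_{b-M})$ add up to at least $(1-\eps)wT_{(n-1)M}$. Therefore
\begin{equation}\label{conservation}
\sum_{k\leq n}\sum_{e\in\Gamma}\E[I_e(k)]\leq w\eps\,\E[T_{(n-1)M}]+w\,\E[C_n].
\end{equation}

\section{Heavy traffic: lower bounds}\label{lower}

Throughout this section $\eps$ is small and positive, and we fix an exhaustive control with $J<\infty$. For non-negative random variables $X_n$, write $\av X=(1-s)\sum_{n\geq1}s^{n-1}\E[X_n]$. Here $s<1$ is taken sufficiently close to one, depending on $\eps$ and the control. Shifting a sequence forward by $j$ cycles multiplies its average by at most $s^{-j}$.

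\begin{lemma}\label{budget}
For every critical arc $e$,
\[
\av{I_e}+\av{|\Delta_e-\xi_e|}\leq K\eps\av C,\qquad \eps\av C\geq\kappa,\qquad \av{C^2}\leq2J\av C.
\]
\end{lemma}
\begin{proof}
Multiply \eqref{conservation} by $(1-s)^2s^{n-1}$ and sum over $n$. This gives $\av{I_e}\leq w(\eps+1-s)\av C$, and the first bound follows from \eqref{Delta}. The second follows because $I_e(n)\geq\min_gR_g$ for $n\geq2$. The same summation, applied to the definition of $J$, gives the third.
\end{proof}

Fix a dominant flow $i$. Let $(a,b)$ be the copy of its arc with $nM\leq a<(n+1)M$. Put $\sigma_n=T_a$, and let $x_n$ be the work in flow $i$ at time $\sigma_n$.

\begin{lemma}\label{holder}
If $\av{\sqrt x}\leq K\eps^{\gamma/2}\av C$, then $J\geq\kappa\eps^{-\gamma}$.
\end{lemma}
\begin{proof}
We have $x_n=A_i(T_a)-A_i(T_{b-M})$. Wald's identities give $\av{x^2}\leq K\av{C^2}$ and, with \eqref{balance},
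\[
\E[x_n]=\rho_i\big((1-\rho_i)\E[T_b-T_{b-M}]-\E[I_e]\big).
\]
The differences $T_b-T_{b-M}$ for $n=1,\dots,k$ add up to at least $T_{kM}-T_{2M}$. Their average is thus at least $\av C-(1-s)\E[T_{2M}]$. Lemma \ref{budget} now yields $\av x\geq\kappa\av C$. By H\"older's inequality,
\[
\kappa\av C^3\leq\av x^3\leq\av{\sqrt x}^2\av{x^2}\leq K\eps^\gamma J\av C^3.\qedhere
\]
\end{proof}

The next lemma says that no choice of switching times can hide the randomness of the arrivals. We use Kunita's inequality \cite[Theorem 4.4.23]{applebaum} in the following form: if $H$ is predictable and bounded by a constant, then $\E\sup_{r\leq t}|\int_0^rH\dd Z_j|^4\leq K(t^2+t)$.

\begin{lemma}\label{noise}
Let $\M_t=\sum_j\int_0^tH_j\dd Z_j$ be bounded in $L^2$, where the $H_j$ are predictable, possibly complex, and $|H_j|\leq K$. Let $\sigma$ be a finite stopping time, and let $h$ be $\F_\sigma$-measurable with values in $\{0\}\cup[1,\infty)$. Suppose that, given $\F_\sigma$, with probability at least $1/2$ we have $\max_j|H_j|\geq\kappa$ throughout $(\sigma,\sigma+h]$. Then every integrable $\F_\sigma$-measurable $X$ satisfies
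\[
\E[\sqrt h]\leq K\,\E|\M_\infty-X|.
\]
\end{lemma}
\begin{proof}
The increment $D=\M_{\sigma+h}-\M_\sigma$ is the difference of two conditional expectations of $\M_\infty-X$. So $\E|D|\leq2\E|\M_\infty-X|$. Given $\F_\sigma$, the isometry for the independent martingales $Z_j$ gives $\E|D|^2\geq\kappa h$, and Kunita's inequality gives $\E|D|^4\leq Kh^2$. By H\"older's inequality, $\E[|D|\mid\F_\sigma]\geq\kappa\sqrt h$.
\end{proof}

A linear combination of the $\xi_e$ is the final value of such a martingale. The integrand $H_j$ equals the coefficient of $\xi_e$ on $(T_{b-M},\tau_e]$, for each copy $e=(a,b)$ of the arc of flow $j$. These intervals are disjoint. We can now prove the main result of this section.

\begin{theorem}\label{lowerbound}
For all sufficiently small $\eps>0$, every exhaustive control has $W\geq\kappa\eps^{-\gamma}$.
\end{theorem}
\begin{proof}
By Lemma \ref{WJ} it suffices to bound $J$, which we may assume to be finite. Lemma \ref{budget} gives $J\geq\av C/2\geq\kappa/\eps$. This settles the case $\gamma=1$.

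\emph{The case $\gamma=2$.} Take $u$ and $\bm\phi$ from Lemma \ref{mode}, and let $i$ be a flow with $\phi_i\neq0$. Fix $n$ and put
\[
\M_\infty=\sum_{m\geq1}u^{m-1}\sum_e\phi_e\,\xi_e(n+m),\qquad X=\bm\phi\,\mathsf L_1\bm t(n).
\]
The martingale is bounded in $L^2$ by Lemma \ref{WJ}. Flow $i$ cannot be emptied before $\sigma_n+x_n$, and the green in question ends in cycle $n+1$ or $n+2$. Hence $|H_i|\geq|u\phi_i|$ on $(\sigma_n,\sigma_n+x_n]$. Lemma \ref{noise}, with $h=x_n1_{\{x_n\geq1\}}$, and \eqref{future} give
\[
\E[\sqrt{x_n}]\leq1+K\sum_{m\geq1}|u|^m\sum_{e\text{ critical}}\E|\Delta_e(n+m)-\xi_e(n+m)|.
\]
Averaging and using Lemma \ref{budget}, we find $\av{\sqrt x}\leq K\eps\av C$. Lemma \ref{holder} completes this case.

\emph{The case $\gamma=3/2$.} Take two rings $\Gamma$ and $\Gamma'$, and a flow $i$ of $\Gamma$. Let $k=\lceil\eps^{-1/2}\rceil$. By Lemma \ref{ring},
\begin{equation}\label{position}
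\frac{Y_{n+k}}k=\frac{Y_n}k+v_n+\sum_{m=1}^k\sum_{e\in\Gamma}\Big(\frac{k-m}{k\delta}+\frac{\alpha_e}k\Big)\Delta_e(n+m).
\end{equation}
Subtract the same identity for $\Gamma'$, and let $\M_\infty$ be the difference of the two double sums with each $\Delta_e$ replaced by $\xi_e$. The positions of the two rings in cycle $n+k$ differ by at most $KC_{n+k}$. So there is an $\F_{\sigma_n}$-measurable $X$ with
\begin{equation}\label{error}
|\M_\infty-X|\leq\frac KkC_{n+k}+K\sum_{m=1}^k\sum_{e\in\Gamma\cup\Gamma'}|\Delta_e(n+m)-\xi_e(n+m)|.
\end{equation}
By Lemma \ref{budget}, the right-hand side has average at most $K\sqrt\eps\,\av C$.

We claim that Lemma \ref{noise} applies with $h=\frac18kx_n1_{\{x_n\geq K'k\}}$, for a large constant $K'$. Let $V(t)$ be the work in the flows of $\Gamma$. At most one of these flows is green at a time. While one of them is discharging a queue, $V$ has drift $-\eps$, and at other times its drift is non-negative. Hence $V(\sigma_n+t)$ is at least $x_n-\eps t$ plus a martingale with variance at most $Kt$. By Doob's inequality, for $x_n\geq K'k$ we have $V\geq x_n/2$ on $[\sigma_n,\sigma_n+h]$ with conditional probability at least $1/2$.

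All work present at the start of a cycle is served within that cycle. On the event just described, each cycle that starts in the interval therefore lasts at least $x_n/2$. So the interval ends by cycle $n+k/4+2$. At each of its moments some flow of $\Gamma$ is red, and the next green of that flow ends in a cycle $n+m$ with $1\leq m\leq k/4+3$. Its coefficient in \eqref{position} is at least $1$ for small $\eps$, and it does not belong to $\Gamma'$. This proves the claim.

Lemma \ref{noise} and \eqref{error} now give
\[
\av{\sqrt x}\leq\sqrt{K'k}+K\sqrt{\eps/k}\,\av C\leq K\eps^{3/4}\av C,
\]
where we used $\av C\geq\kappa/\eps$. Lemma \ref{holder} completes the proof.
\end{proof}

\section{Heavy traffic: upper bounds}\label{upper}

Theorem \ref{stability} supplies a control of the right order when $\gamma=2$. We now assume $\gamma<2$, so that the critical circuits are disjoint rings $\Gamma_1,\dots,\Gamma_q$. Quantities belonging to $\Gamma_r$ carry the index $r$. Our control lets each ring run as an exhaustive polling system, and slows a ring down only when it threatens to run ahead of the others. The nodes outside the rings follow the timetable of Lemma \ref{timetable}.

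We may assume that $\theta_1>0$. Otherwise we use the plain rule up to a phase with $\theta_g>\theta_{g-1}$ and count cycles from there; this shift does not affect the estimates \eqref{sums} below. The control operates in \emph{episodes}.

\begin{lemma}\label{episode}
There is a constant $K_*$ such that the following holds for small $\eps$, with an integer $n_*$ of order $1/\eps$. Suppose that a cycle starts with total work at most $x$, where $x\geq K_*\eps^{-\gamma}$. Then one can run an exhaustive control for an episode of between $1$ and $n_*$ cycles so that, conditionally on the past,
\begin{enumerate}
\item[(a)] the work $x'$ at the end satisfies $\E[x'^2]\leq x^2/2$;
\item[(b)] the sum of the squared cycle lengths has mean at most $Kx^2n_*$;
\item[(c)] with probability at least $1/2$, the episode has $n_*$ cycles and lasts at least $\kappa xn_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
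We count time and cycles from the start of the episode. Put
\[
K_0=\frac3{1-\max_i\hat\rho_i},\qquad K_1=\frac{K_0+3}{\theta_1\min_i\hat\rho_i},\qquad K_2=\log(4NK_1),\qquad K_3=\frac{N+3}{\min_r\delta_r},
\]
and
\[
c=K_1x,\qquad n_*=\lceil K_2/\eps\rceil,\qquad d=\eta\,\eps^{\gamma-1}c.
\]
We choose $\eta$ small first, and then $\eps\leq\eta^4$ small and $K_*$ large. The constants $K$, $\kappa$ and those in $O(\cdot)$ do not depend on these choices. We may assume that $1+R\leq\eta\eps c$ and $\eps c\leq d\leq x$. Vectors are measured in the maximum norm.

\emph{Step 1: the control.} Some nodes receive a target time. Such a phase ends at the first permitted moment that is not before its target, but never more than $2c$ after the first permitted moment. The other phases end as early as permitted. In cycle $1$, node $g$ has target
\[
T_g^*=K_0x+c(\theta_g-\theta_1)+R_1+\dots+R_{g-1}.
\]
After cycle $n\geq1$, compute for each ring
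\[
y_n^r=Y_n^r-Y_n^1,\qquad z_n^r=v_n^r+\sqrt\eps\,y_n^r,\qquad \pi_n^r=\big(\max_lz_n^l-2d-z_n^r\big)^+.
\]
In cycle $n+1$, a node $nM+g$ outside the rings has target $Y_n^1+v_n^1(1+\theta_g)$. On each ring we fix one flow arc $e_r$, and give its end node the target $\tau_{e_r}+\delta_r\pi_n^r/(1-\rho_{e_r})$. The remaining nodes have no target. The episode stops after cycle $n_*$, or earlier if a cycle ends with more than $3Nc$ work.

By Lemma \ref{crude}, the length of cycle $n$ and the work at its end are at most $K(c+\Xi_n)$, where $\E[\Xi_n^2]\leq K$. This proves (b), and shows that the mean duration is at most $Kcn_*$.

\emph{Step 2: a likely event.} We follow the vector $z_n$ through the smoothed maximum
\[
F(z)=\E\max_r(z^r+dU_r),
\]
where the $U_r$ are auxiliary independent uniform variables on $[-1,1]$. The gradient of $F$ is the distribution of the maximising index. It is a probability vector, and is Lipschitz with constant $K/d$. Also $|F(z)-\max_rz^r|\leq d$. A coordinate that is $2d$ or more below the largest almost surely does not attain the maximum. Hence replacing $z_n$ by $z_n+\pi_n$ changes neither $F$ nor its gradient. Set $z_0=c\bm1$, $\pi_0=0$, and
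\[
F_n=F(z_n),\qquad p_n=\nabla F(z_n),\qquad \psi_n=z_n-z_{n-1}-\pi_{n-1}.
\]
If $\gamma=1$ there is one ring, so $y_n=\pi_n=0$ and $F$ is the identity.

Let $\mathcal G$ be the event that the following hold within the episode:
\begin{enumerate}
\item[(G1)] $|Z_i(T_m+t)-Z_i(T_m)|\leq d$ for all flows $i$, all nodes $m\geq0$ and all $0\leq t\leq3c$;
\item[(G2)] $\sum_{m\geq2}\sum_e\xi_e(m)^2\leq\eta cd$;
\item[(G3)] $\big|\sum_{m=2}^n\sum_rp_{m-2}^r\delta_r^{-1}\sum_{e\in\Gamma_r}\xi_e(m)\big|\leq\eta c$ for all $n$.
\end{enumerate}
By Kunita's inequality, (G1) fails with probability at most $Kn_*c^2/d^4\leq K\eta^{-4}(\eps^\gamma c)^{-2}$. For the other two, stop the processes $Z_i$ at the end of the episode. The vector $p_{m-2}$ is known when the interval defining $\xi_e(m)$ begins. For fixed $e$, both $\xi_e(m)$ and $p^r_{m-2}\xi_e(m)$ are then martingale differences, with total variance at most $Kcn_*$. By the inequalities of Markov and Doob, (G2) and (G3) fail with probability at most $K\eta^{-2}(\eps^\gamma c)^{-1}$. Thus $\P(\mathcal G)$ is as close to one as we wish when $K_*$ is large.

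In Steps 3--5 we work on $\mathcal G$.

\emph{Step 3: the first cycle.} Consider a flow arc $e=(a,b)$ with $1\leq b\leq M$. The work that has reached this flow by time $T_b^*$ is at most $2x+\hat\rho_eT_b^*$. If the earlier targets have been met, the flow is offered service for a time at least $T_b^*-R_0$ when $a\leq0$, and at least $c\hat\rho_e$ when $a\geq1$. These amounts suffice, by the choice of $K_0$ and $K_1$ respectively. So all targets are met, and $C_1\leq c$. Consequently $v_1^r=c+O(1)$, while $y_1$, $\bm f_1^r$ and $\psi_1$ are $O(1)$.

\emph{Step 4: estimates for regular cycles.} Call cycle $m\geq2$ \emph{regular} if all its targets are met exactly, and each ring arc $e=(a,b)$ ending in it has lost time $R_a$, increased by $\delta_r\pi^r_{m-1}$ for $e=e_r$. In other words, no node is held up by a non-critical arc. We prove the following by induction on $n\leq n_*$:
\begin{quote}
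Cycles $2,\dots,n$ belong to the episode and are regular, $T_b-T_{b-M}\leq2c$ for $M<b\leq nM$, and $|\psi_m|\leq K_3d$ for $1\leq m\leq n$.
\end{quote}
Step 3 covers $n=1$. Assume the statement for $n$, and let $m\leq n$.

The coordinates of $z_{m-1}+\pi_{m-1}$ differ by at most $2d$. So those of $z_m$ differ by $O(d)$, and $\pi_m=O(d)$. By (G1) and \eqref{Delta}, ring arcs satisfy $|\xi_e(m)|\leq d$ and $\Delta_e(m)=O(d)$ for $m\geq2$. Lemma \ref{ring} gives $\bm f_m^r=O(d)$ and
\[
y_m^r=(1-\sqrt\eps)y_{m-1}^r+z_{m-1}^r-z_{m-1}^1+O(d)=(1-\sqrt\eps)y_{m-1}^r+O(d).
\]
Hence $\sqrt\eps\,y_m$ and $y_m-y_{m-1}$ are $O(d)$. Since $y_m=0$ when $\gamma=1$, for both values of $\gamma$ we get
\[
y_m=O(\eta c),\qquad\sqrt\eps\,(y_m-y_{m-1})=O(\eta\eps c),\qquad v_m^r=F_m+O(d).
\]
Together with the definition of the targets, this shows that all nodes $g=1,\dots,M$ satisfy
\begin{equation}\label{near}
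T_{(m-1)M+g}=Y_m^1+F_m\theta_g+O(\eta c).
\end{equation}
In particular, $T_b-T_{b-M}=F_{m-1}+O(\eta c)$ for $b$ in cycle $m\geq2$, so $F_{m-1}=O(c)$. Inserting \eqref{Delta} in the recursion for $v_m^r$ now gives
\begin{equation}\label{psi}
\psi_m^r=\frac1{\delta_r}\Big(\sum_{e\in\Gamma_r}\xi_e(m)-\eps F_{m-1}\Big)+O(\eta\eps c),\qquad m\geq2.
\end{equation}

Expand $F$ about $z_{m-1}+\pi_{m-1}$, and use $|p_{m-1}-p_{m-2}|\leq K|\psi_{m-1}|/d$. We obtain
\[
F_m=F_{m-1}+p_{m-2}\cdot\psi_m+O\big((|\psi_{m-1}|^2+|\psi_m|^2)/d\big).
\]
For $\gamma=1$ there is no remainder. For $\gamma=3/2$, by \eqref{psi} and (G2), the remainders add up to at most $K(\eta c+n_*\eps^2c^2/d)$. This is $O(\eta c)$ because $\sqrt\eps\leq\eta^2$. Using \eqref{psi} and (G3), we conclude that the partial sums of $F_m-(1-\eps\mu_m)F_{m-1}$ are $O(\eta c)$, where $\mu_m=\sum_rp_{m-2}^r/\delta_r\in[2,K]$. Summation by parts yields
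\begin{equation}\label{decay}
F_n=c\prod_{m=2}^n(1-\eps\mu_m)+O(\eta c).
\end{equation}
As $n\leq n_*$ and $\eta$ is small, it follows that $\kappa c\leq F_n\leq\frac32c$.

\emph{Step 5: the next cycle is regular.} By (G1), the work after cycle $n$ is at most $N(C_n+d)\leq3Nc$. So the episode continues if $n<n_*$. Define provisional times $\tilde T_b$ for cycle $n+1$ by ignoring the non-critical arcs: nodes outside the rings are put at their targets, and each ring node is determined by its incoming ring arc, including any prescribed holding. In cycle $n$ put $\tilde T=T$. We claim that
\begin{equation}\label{provisional}
\tilde T_b=T_{b-M}+F_n+O(\eta c).
\end{equation}
Outside the rings this follows from \eqref{near}. On a ring we proceed arc by arc. A phase arc has $\theta_b=\theta_a$ and only adds $R_a$. For a flow arc, let $t$ solve $t-\tilde T_a-\rho_e(t-T_{b-M})=R_a+d$. By \eqref{near}, the estimate already obtained for $\tilde T_a$, and $\theta_b-\theta_a=\hat\rho_e$, we have $t-T_{b-M}=F_n+O(\eta c)\leq2c$. By (G1), the flow empties between $t-O(d)$ and $t$. The holding time is $O(d)$, so \eqref{provisional} follows.

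For a non-critical arc $e=(a,b)$, Lemma \ref{timetable}, \eqref{near} and \eqref{provisional} give
\[
\tilde T_b-\tilde T_a-\hat\rho_e(\tilde T_b-T_{b-M})=F_n(\theta_b-\theta_a-\hat\rho_e)+O(\eta c)\geq R+d.
\]
So its switch-over is completed by time $\tilde T_b$ and, by (G1), its flow is empty. No provisional phase is longer than $2c$. Going through the nodes in order, we see that the provisional times are the actual ones. Cycle $n+1$ is therefore regular, with $T_b-T_{b-M}\leq2c$. The derivation of \eqref{psi} now applies to $m=n+1$, and gives $|\psi_{n+1}|\leq K_3d$. This completes the induction.

\emph{Step 6: conclusion.} On $\mathcal G$ there are $n_*$ cycles, and all but the first last at least $\kappa c$. This proves (c). By \eqref{decay}, on $\mathcal G$ we also have $x'\leq Nc\,(e^{-K_2}+O(\eta))\leq x/2$. Outside $\mathcal G$ we use $x'\leq K(c+\max_n\Xi_n)$, which gives
\[
\E[x'^2;\mathcal G^c]\leq Kc^2\,\P(\mathcal G^c)+Kn_*\leq x^2/4
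\]
for large $K_*$. This proves (a).
\end{proof}

We are now ready for the main result of the paper.

\begin{theorem}\label{main}
Consider any intersection as in Section \ref{model}, and let $\gamma$ be given by \eqref{gamma}. There are constants $0<\kappa<K$ such that, for all sufficiently small $\eps>0$,
\[
\kappa\,\eps^{-\gamma}\leq W^*\leq K\eps^{-\gamma}.
\]
\end{theorem}
\begin{proof}
By Theorems \ref{stability} and \ref{lowerbound}, only the upper bound for $\gamma<2$ remains. Let $x_*=K_*\eps^{-\gamma}$. Run episodes one after another, taking for episode $j$ the parameter $X_j$ equal to the larger of $x_*$ and the work at its start. Let $\nu$ be the number of episodes that start in the first $n$ cycles. The event $\{\nu\geq j\}$ is known when episode $j$ starts. We have $\nu\geq n/n_*$, and (c) gives $\E[\nu]\leq2(n+n_*)/n_*$. By (a), the finite quantity $\Sigma=\E\sum_{j\leq\nu}X_j^2$ satisfies
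\[
\Sigma\leq\E[X_1^2]+\Sigma/2+x_*^2\,\E[\nu].
\]
Properties (b) and (c) now give, as $n\to\infty$ with $\eps$ fixed,
\begin{equation}\label{sums}
\sum_{k\leq n}\E[C_k^2]\leq Kx_*^2n+o(n),\qquad\sum_{k\leq n+n_*}\E[C_k]\geq\kappa x_*n.
\end{equation}
Hence $J\leq Kx_*$, and Lemma \ref{WJ} completes the proof.
\end{proof}

The \emph{conflict graph} has the flows as vertices and the conflicting pairs as edges. A graph is \emph{perfect} if, in each induced subgraph, the chromatic number equals the size of the largest clique.

\begin{corollary}\label{perfect}
Suppose in addition that every set of pairwise non-conflicting flows is contained in a group. If the conflict graph is perfect, then $W^*$ has order $\eps^{-1}$ for all load directions outside finitely many hyperplanes. If it is not perfect, then $W^*$ has order $\eps^{-2}$ on a non-empty open set of load directions.
\end{corollary}
\begin{proof}
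By \eqref{LP}, $\Lambda$ is the weighted fractional chromatic number of the conflict graph. Circuits of winding number one correspond one-to-one to cliques, so their largest load is the largest clique weight $\Omega$. By the polyhedral characterisation of perfect graphs \cite{chvatal,lovasz}, $\Lambda=\Omega$ for all non-negative weights if and only if the graph is perfect.

If it is perfect, there is always a ring. The linear form $\sum_{e\in\Gamma}\rho_e/w(\Gamma)$ of that ring differs from the form of every other circuit. Outside finitely many hyperplanes it is therefore the only critical circuit, and $\gamma=1$. If the graph is not perfect, then by continuity $\Lambda>\Omega$ on an open cone of positive loads. There, every critical circuit has $w\geq2$, and $\gamma=2$.
\end{proof}

\section{Examples}\label{examples}

\subsection*{Example 1: Plans with a barrier}

Suppose that some two successive groups have no flow in common. Every circuit passes through the node between them, and so has winding number one. Hence $\gamma=1$ if there is a unique heaviest set of pairwise conflicting flows, and $\gamma=2$ otherwise. For disjoint groups, $\Lambda$ is the sum of the largest loads in the groups, and the condition for $\gamma=1$ is exactly the strict dominance assumed in \cite{boon}. For the balanced two-way street of \cite{newellosuna}, the result shows that no exhaustive control removes the inefficiency.

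\subsection*{Example 2: Staggered plans}

Let $N=M\geq2\ell$, and let flow $i$ belong to groups $i+1,\dots,i+\ell$. If all flows have load $\rho$, then $\Lambda=\rho M/\ell$ and the critical arcs are the flow arcs. They form $\gcd(M,\ell)$ disjoint circuits with winding number $\ell/\gcd(M,\ell)$. All three exponents occur:
\[
\gamma=1\ \text{ if }\ell=1,\qquad \gamma=\tfrac32\ \text{ if }\ell>1\text{ divides }M,\qquad\gamma=2\ \text{ if }\ell\text{ does not divide }M.
\]
For $M=5$ and $\ell=2$ the conflict graph is a pentagon. Here $\gamma=2$ for unequal loads as well, as long as each conflicting pair carries less than half of the total load.

\subsection*{Example 3: The plain rule}

Our controls sometimes hold a green after the flows that are about to stop have emptied. Without this, even stability can be lost. Let $\Lambda^+$ be the largest load of a path in the periodic graph on the integers whose arcs all end within $M$ consecutive nodes. After its first arc, such a path contains only pairwise conflicting flows. So $\Lambda^+\leq\Lambda+\max_i\rho_i\leq2\Lambda$, and for disjoint groups $\Lambda^+=\Lambda$.

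\begin{theorem}\label{plain}
Let $\Lambda<1$, and use the plain rule.
\begin{enumerate}
\item[(i)] If $\Lambda^+<1$, then $W<\infty$.
\item[(ii)] Consider a staggered plan with equal loads $\rho$, where $M=(\chi-1)\ell+1$ for integers $\ell\geq2$ and $\chi\geq3$. If $\rho<1/\chi$, then $W<\infty$. If $\rho>1/\chi$, then with positive probability the cycle lengths grow geometrically, and $W=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{plainproof}.
\end{proof}

The conflict graphs in (ii) include all odd cycles of length at least five and their complements, and $\chi$ is their chromatic number. For the pentagon, the intersection can carry any $\rho<2/5$, whereas the plain rule breaks down above $1/3$.

\section{Conclusions and topics for future research}

For the model of Section \ref{model}, the dominant flows are those on the critical circuits, and the shape of these circuits determines the HT order of the best exhaustive control. The polling scaling $1/\eps$ can be attained if and only if there is a single critical circuit and it has winding number one. In every other case, a control can match a fixed cycle only by sometimes cutting off a queue.

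Several questions remain open.
\begin{itemize}
\item Does $\eps^\gamma W^*$ converge, and what is the limiting delay distribution under a nearly optimal control?
\item We have used Poisson arrivals to obtain martingales. We expect the same exponents for renewal arrivals, but have not proved this.
\item Our results do not cover flows with several separate greens per cycle, or controls that change the order of the groups.
\item The exact stability region of the plain rule for general plans and loads is not determined here.
\end{itemize}

\appendix
\section{Proofs of stability}

\subsection{Proof of Theorem \ref{stability}}\label{stabilityproof}

\emph{Necessity.} If some $\rho_i\geq1$, the emptying time of flow $i$ has infinite mean, so there is no exhaustive control. Otherwise all lost times are non-negative. If $\eps\leq0$, then \eqref{conservation} gives $(n-1)\min_gR_g\leq w\E[C_n]$. By Lemma \ref{WJ}, this is impossible when $W<\infty$.

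\emph{An exhaustive control.} Let $0<\eps<1$, $\beta=(1-\eps)^{1/(2M)}$ and $K_4=1/(1-\max_i\hat\rho_i)$. We keep a planned cycle length $c_m$, and increase it whenever a phase has to be extended. With $c_m=E_m=0$ for $m\leq0$, set
\begin{align*}
T_m&=T_{m-1}+R_{m-1}+(\theta_m-\theta_{m-1})c_{m-1}+E_m,\\
c_m&=\beta c_{m-1}+\eps^{-1}+K_4(E_m+\dots+E_{m-M+1}),
\end{align*}
where $E_m\geq0$ is the least extension that makes the control exhaustive. By Lemma \ref{crude}, applied one phase at a time, all these variables have finite second moments.

Suppose that $E_b>0$. Then $T_b=\tau_e$ for some flow arc $e=(a,b)$ with $a\geq0$, and \eqref{balance} reads
\begin{equation}\label{tight}
(1-\rho_e)(T_b-T_a)-\rho_e(T_a-T_{b-M})=R_a+\xi_e.
\end{equation}
For $a<m\leq b$ we have $c_{m-1}\geq\beta^Mc_a$, so $T_b-T_a\geq\hat\rho_e\beta^Mc_a+E_b$. Let $S=\sum_{b-M<m\leq a}E_m$. For $b-M<m\leq a$ we have $c_a\geq\beta^Mc_{m-1}+K_4S$, so
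\[
T_a-T_{b-M}\leq R+(1-\hat\rho_e)\beta^{-M}(c_a-K_4S)+S\leq R+(1-\hat\rho_e)\beta^{-M}c_a.
\]
Insert both bounds in \eqref{tight}. Since $\rho_e=\beta^{2M}\hat\rho_e$, the terms containing $c_a$ have a non-negative sum. Hence $E_b\leq K(1+|\xi_e|)$.

Let $s_n$ be the largest $L^2$ norm of the first $n$ phase lengths. By Wald's identity, for $m\leq n$ we have $\|E_m\|_2\leq K(1+\sqrt{s_n})$. Since $1-\beta\geq\eps/(2M)$, it follows that $\|c_m\|_2\leq K\eps^{-1}(\eps^{-1}+\sqrt{s_n})$. Thus $s_n\leq K(\eps^{-2}+\eps^{-1}\sqrt{s_n})$, which gives $s_n\leq K\eps^{-2}$. On the other hand, $c_m\geq\eps^{-2}(1-\beta^m)$. Therefore $J\leq K\eps^{-2}$, and Lemma \ref{WJ} applies.

\emph{A fixed cycle.} Give phase $m$ the length $R_{m-1}+(\theta_m-\theta_{m-1})c$, with $c=2R/\eps$. In any interval of length $t$, flow $i$ is offered at least $\hat\rho_i(1-\eps/2)t-c$ service. Its work therefore exceeds that of an $M/G/1$ queue with speed $\hat\rho_i(1-\eps/2)$ by at most $c$. By the Pollaczek--Khinchine formula, its mean work is at most $K/\eps$. Under this control the headways of waiting vehicles are independent of their number, so the mean queue length is also at most $K/\eps$. \qed

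\subsection{Proof of Theorem \ref{plain}}\label{plainproof}

(i) Let $X_m=T_m-T_{m-M}$, which has a finite second moment by Lemma \ref{crude}. Under the plain rule, every node $b\geq1$ has an incoming arc $e=(a,b)$ with $a\geq0$ and $I_e=R_a$. Follow such arcs back from $m$ until reaching a node that is at most $\max(m-M,0)$. Summing \eqref{balance} along this path gives
\[
X_m\leq\Lambda^+\max_{m-M<j\leq m}X_j+S_m,
\]
where $S_m=MR+\sum_e|\xi_e|$, the sum being over all arcs that end in $(m-M,m]$. Hence $X_m\leq\Lambda^+\max_{m-M<j<m}X_j+S_m/(1-\Lambda^+)$. By induction,
\[
X_m\leq\frac1{1-\Lambda^+}\sum_{j=1}^m(\Lambda^+)^{(m-j)/M}S_j.
\]
By Wald's identity, $s_n=\max_{m\leq n}\|X_m\|_2$ is therefore at most a constant times $1+\sqrt{s_n}$. So $s_n$ is bounded, and $J<\infty$.

(ii) Here $\Lambda^+=\lceil M/\ell\rceil\rho=\chi\rho$, so the first assertion follows from (i). Let $\rho>1/\chi$, and define $\zeta>1$ by
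\[
1-\rho=\rho\,(\zeta^{-1}+\dots+\zeta^{-(\chi-1)}).
\]
Let $D_k$ be the length of phase $k\ell$ for $k\geq1$. For $k\leq0$ put $D_k=\omega\zeta^k$, with $\omega$ large.

With positive probability, the following happens during the first switch-over. For $k=1,\dots,\chi-1$, the flow that loses its green at node $k\ell$ receives an amount of work within $\omega^{2/3}$ of $\rho\sum_{k-\chi<j\leq0}D_j$, and the other flows receive nothing. Independently, with probability tending to one as $\omega\to\infty$,
\[
|Z_i(R_0+t)-Z_i(R_0)|\leq(\omega+t)^{2/3}\qquad\text{for all $i$ and all $t\geq0$}.
\]
On these events we show by induction that $D_k/(\omega\zeta^k)\in[\frac12,2]$, and that all other phases consist of their switch-over only. This is clear for phases $1,\dots,\ell-1$, at whose ends only empty flows lose their green.

Suppose that it holds before phase $k\ell$. The red period of the flow that loses its green at node $k\ell$ contains the long phases $D_{k-\chi+1},\dots,D_{k-1}$; those with non-positive index are represented by its initial work. Its work balance gives
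\begin{equation}\label{growth}
D_k=\rho\,(D_k+D_{k-1}+\dots+D_{k-\chi+1})+O\big((\omega\zeta^k)^{2/3}\big).
\end{equation}
So $D_k/(\omega\zeta^k)$ is a convex combination of the preceding $\chi-1$ such ratios, up to an error $O((\omega\zeta^k)^{-1/3})$. These errors add up to $O(\omega^{-1/3})$, so the ratio stays in $[\frac12,2]$.

Now take the flow that loses its green at node $k\ell+j$, with $0<j<\ell$. It is served for a time at least $D_k-R$. Because $M=(\chi-1)\ell+1$, its red period does not contain $D_{k-\chi+1}$. By the end of the switch-over of phase $k\ell+j$, it has received at most $\rho(D_k+\dots+D_{k-\chi+2})+O((\omega\zeta^k)^{2/3})$ work. By \eqref{growth}, it is already empty. This completes the induction.

The cycle lengths thus grow geometrically with positive probability, and $W=\infty$ by Lemma \ref{WJ}. \qed

\end{document}
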